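# Calibrated Federated Adam with Local Learning Rate Decay: An Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Adam can be trained by decaying the local learning rate while the server learning rate stays fixed. The local rate enters both momenta, so its effect depends on the calibration $h(\sqrt{v_t})$ in the denominator of the server update. We determine exactly which calibrations can be made to converge in this way on smooth nonconvex problems with non-IID data and partial participation. A convergent schedule exists if and only if $h(u)$ or $u/h(u)$ is nearly constant over arbitrarily wide ranges of small scales. A nonincreasing one exists if and only if $h$ has this property or $\int_0^1du/h(u)=\infty$. Thus uncalibrated FedAdam can converge with fixed $\beta_1,\beta_2$ and a constant server rate, and the only geometric decay ratio that works is $\sqrt{\beta_2}$. In contrast, every partially adaptive denominator $v_t^p$ with $0<p<1/2$ fails under every schedule, including schedules chosen online. For $(v_t+\epsilon)^p$, the number of rounds needed for a fixed small accuracy has exact order $\epsilon^{p-1/2}$.

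## 1 Introduction

In federated learning (FL), $N$ clients with weights $p_i\ge0$, $\sum_ip_i=1$, cooperate to solve

$$\min_{x\in\mathbb R^d}f(x)=\sum_{i=1}^Np_if_i(x).\tag{1}$$

The losses $f_i$ come from different data distributions, and only a few clients are active in each round. In FedAvg (McMahan et al., 2017), each active client takes $K$ stochastic gradient steps with a local rate $\gamma_t$, and the server averages the results. FedAdam feeds the average displacement to Adam, which runs on the server with a rate $\eta$.

Tong, Liang and Bi (2020) replace the denominator $\sqrt{v_t}$ of FedAdam by a calibration. They compare an additive $\epsilon$, a power $p$ (Chen et al., 2020) and a softplus function (Tong et al., 2019). Their Figure 2 shows that calibration and local decay interact: after $\gamma_t$ is cut, nearly uncalibrated FedAdam improves only for a while. This suggests a question.

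*For which calibrations does some local learning rate schedule make FedAdam converge?*

Existing federated analyses use a denominator that is bounded away from zero. Reddi et al. (2021) prove convergence for $\epsilon>0$ and $\beta_1=0$ when $K\gamma_t=O(\epsilon)$, so that $\epsilon$ dominates $\sqrt{v_t}$. The proofs of Tong et al. (2020) also use $v_t\ge v_{t-1}$, and Wang et al. (2022) enforce this with the AMSGrad maximum. The AdaGrad-type method of Wang et al. (2026) divides out the local scale before updating the server.

In the centralized setting, rare large gradients make Adam with fixed $\beta_2$ fail (Reddi et al., 2018). This has been extended to every $\epsilon$ (Savarese et al., 2019), to asymmetric quadratic problems (Dereich et al., 2025) and to further parameter ranges (Heilman and Mohanty, 2026). Adam also fails with nonvanishing learning rates (Dereich et al., 2024). General positive results take $\beta_2$ close to one, depending on the time or the problem (Zou et al., 2019; Défossez et al., 2022; Zhang et al., 2026). In all of these works the learning rate multiplies the finished update. A local rate acts inside the momenta, where it can change the bias itself, so these results do not answer our question.

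We prove four results.

1. We give a necessary and sufficient condition on the calibration for a convergent schedule to exist, and another for a nonincreasing one (Theorem 2). The conditions differ, so some calibrations require restarts.
2. When the first condition fails, one convex problem with two clients defeats every local schedule and every nonincreasing server schedule, even if they are chosen online (Theorem 3).
3. Uncalibrated FedAdam converges at rate $O(\log T/\sqrt T)$ when $\gamma_t=\gamma_0\beta_2^{t/2}$. Every other geometric ratio fails, and so does polynomial decay (Theorem 4).
4. At a fixed server rate, the round complexity of $p$-FedAdam has exact order $\epsilon^{p-1/2}$ (Corollary 5).

**Notations.** Functions, products, quotients and inequalities act on vectors coordinate-wise, and $j$ indexes coordinates. The norm is Euclidean. We write $E_t$ for expectation given the history before round $t$, and call a quantity *predictable* if that history determines it. Throughout,

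$$\rho=\sqrt{\beta_2},\qquad\sigma=\sqrt{1-\beta_2},\qquad b=\beta_1/\rho.$$

The constant $C$ may change from line to line. It depends only on $d,\eta,\beta_1,\beta_2$, the gap $f(x_0)-\inf f$, and the constants $L,G$ of Assumption 1. The constant $C_h$ may also depend on $h$.

## 2 Methods

### 2.1 Calibrated FedAdam Revisited.

Let $\tau_t=K\gamma_t$. A *schedule* is a sequence $\tau_t\in(0,1]$. In round $t$, each of $S$ sampled clients starts at $x_t$ and takes $K$ stochastic gradient steps of size $\gamma_t$. Let $g_t$ be the average of these $SK$ stochastic gradients. The server receives the virtual direction $\Delta_t=\tau_tg_t$ and computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\Delta_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\Delta_t^2,\qquad x_{t+1}=x_t-\eta\,\frac{m_t}{h(\sqrt{v_t})}.$$

We initialize $m_{-1}=0$ and $v_{-1,j}=\nu^2$, where $0\le\nu\le1$ and $h(\nu)>0$. All denominators are then positive. The case $\nu=0$ is the FedAdam branch of Algorithm 1 in Tong et al. (2020).

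### 2.2 General Calibration Schemes.

A *calibration* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that

$$\psi(u)=u/h(u)$$

is nondecreasing on $(0,\infty)$. We set $\psi(0)=0$. The two monotonicity conditions say that $h$ preserves the order of the adaptive stepsizes and does not enlarge their ratios.

The class runs from FedMomentum, $h=1$, to uncalibrated FedAdam, $h(u)=u$. It contains the $\epsilon$-, $p$- and $s$-calibrations

$$u+\epsilon,\qquad(u^2+\epsilon)^p\quad(0<p\le\tfrac12),\qquad\beta^{-1}\log(1+e^{\beta u}).$$

We call $\varphi\in\{h,\psi\}$ **flat** if for every $\Lambda>1$ there is $u\in(0,1]$ with

$$\varphi(u)<2\varphi(u/\Lambda).$$

If $h(0)>0$, then $h$ is flat. In classical terms, neither function is flat exactly when the Matuszewska indices of $h$ at zero lie strictly between 0 and 1 (Bingham et al., 1987). We do not use that theory.

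### 2.3 Two Ways to Remove the Bias.

Write $w_t=\sqrt{v_t}$ and $e_t=\Delta_t/h(w_t)$. Define the envelope $u_t$ and the effective stepsize $\alpha_t$ by

$$u_{-1}=\nu,\qquad u_t^2=\rho^2u_{t-1}^2+\sigma^2\tau_t^2,\qquad\alpha_t=\tau_t/h(u_t).$$

The update is biased because $h(w_t)$ depends on $\Delta_t$. A schedule can weaken this dependence by placing $w_t$ where $h$ is nearly constant. It can also decay so fast that $\Delta_t$ hardly affects $w_t$.

For the second method, take $\tau_t=\tau_0\rho^t$. Then

$$m_t=(1-\beta_1)\tau_t\sum_{s\le t}b^{t-s}g_s,\qquad v_t=\tau_t^2\Big(\frac{\rho^2\nu^2}{\tau_0^2}+\sigma^2\sum_{s\le t}g_s^2\Big).$$

When $h(u)=u$, the factor $\tau_t$ cancels and the server runs AdaGrad with momentum. This identity rests on the known view of Adam as exponentially weighted AdaGrad (Shen et al., 2018; Zou et al., 2019). Bai et al. (2026) find the regime $v_t\approx\beta_2v_{t-1}$ in deterministic Adam on degenerate polynomials.

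When $h(u)=u^{2p}$ with $p<1/2$, a factor $\tau_t^{1-2p}$ remains and the iterates stall. Raising $\tau_t$ again restores movement but creates new bias. Our criterion says when this trade can be won.

## 3 Theoretical Analysis

The following assumptions hold throughout.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f$ is bounded below. At every point, the stochastic gradients are conditionally unbiased and have norm at most $G$ almost surely, where $G\ge1$.

**Assumption 2.** In each round, $S$ clients are drawn with replacement according to $(p_i)$, independently of the past.

**Assumption 3.** $0\le\beta_1<\sqrt{\beta_2}<1$.

The almost sure bound is the one used by Reddi et al. (2021). It is stronger than the variance assumption of Tong et al. (2020). Assumption 3 covers their whole experimental grid.

A deterministic schedule is **convergent** for $h$ if

$$\liminf_{t\to\infty}E\|\nabla f(x_t)\|^2=0$$

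for every problem satisfying Assumption 1 and every $x_0$.

We start with a descent inequality for all calibrations. For $k\ge0$, set

$$\hat w_{t,k}^2=\rho^{2k+2}v_{t-1}+\sigma^2G^2\sum_{i=0}^k\rho^{2(k-i)}\tau_{t+i}^2,\qquad\omega_{t,k}=1-\frac{h(\rho^kw_t)}{h(\hat w_{t,k})}.$$

For a deterministic schedule, $\hat w_{t,k}$ is an upper bound on $w_{t+k}$ that is known before round $t$. Define

$$\mathcal B_t=\sum_{k\ge0}b^k\sum_{j=1}^dE\big[|\partial_jf(x_t)|\,|e_{t,j}|\,\omega_{t,k,j}\big].$$

**Lemma 1.** *For every calibration and every deterministic schedule,*

$$\sum_{t<T}\alpha_tE\|\nabla f(x_t)\|^2\le C\Big(1+\sum_{t<T}\mathcal E_t\Big),\qquad\mathcal E_t=\underbrace{E\|e_t\|^2}_{\text{step length}}+\underbrace{\tau_t\psi(\tau_t)}_{\text{client drift}}+\underbrace{\mathcal B_t}_{\text{adaptivity bias}}.$$

The constant does not depend on $h$, and $v_t$ need not be monotone. Our main theorem determines when the three errors can be made negligible together, and shows that convergence is impossible otherwise.

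**Theorem 2.** *Fix $K,S,\eta>0,\beta_1,\beta_2,\nu$ and a calibration $h$.*

*(a) A convergent schedule exists if and only if $h$ is flat or $\psi$ is flat.*

*(b) A nonincreasing convergent schedule exists if and only if $h$ is flat or*

$$\int_0^1\frac{du}{h(u)}=\infty.$$

*In both cases the schedule $(\tau_t)$ can be chosen using only $h$, $\beta_2$ and $\nu$.*

The integral condition is Osgood's condition from the theory of ordinary differential equations. The table gives examples, with the logarithmic calibrations extended as constants for $u>1$.

| $h(u)$ | Some schedule converges | Some nonincreasing schedule converges |
|---|---|---|
| $1$, or any $h$ with $h(0)>0$ | yes | yes |
| $u^{2p}$, $0<p<1/2$ | **no** | **no** |
| $u\log^2(e^2/u)$ | yes | **no** |
| $u\log(e/u)$ | yes | yes |
| $u$ | yes | yes |

Both endpoints of the power family can be made to converge, but no power between them can.

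The negative directions hold in a stronger form. Let $\phi'(x)=\max\{-1/2,\min\{x,0\}\}$. For $0<q\le1/(8S)$, let $\mathcal P_q$ be the problem on $\mathbb R$ with exact local gradients and

$$f_1(x)=\phi(x)+x,\qquad f_2(x)=\phi(x)-\frac q2x,\qquad(p_1,p_2)=(q,1-q).$$

Both losses are convex, and $L=G=1$. We have $f'=\phi'+q(1+q)/2$. Hence $f$ has a unique minimizer, and $f'\ge q/2$ on $[0,\infty)$. Put $H=1/(\sigma(1-b))$.

**Theorem 3.** *For every $\Lambda>1$ there is $q=q(\Lambda,S,\beta_1,\beta_2)>0$ with the following property. Let $u_*\ge0$, and let $h$ be a calibration with*

$$I=\int_0^1\frac{du}{h(u)}<\infty,\qquad h(u)\ge2h(u/\Lambda)\quad\text{for }u_*<u\le1.$$

*Run FedAdam on $\mathcal P_q$ with any predictable schedule and any predictable server rates $\eta\ge\eta_0\ge\eta_1\ge\dots\ge0$. Suppose that at least one of the following holds:*

*(i) $\psi(u)\ge2\psi(u/\Lambda)$ for $u_*<u\le1$;*

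*(ii) $(\tau_t)$ is nonincreasing.*

*If $0<\delta<1$ and $x_0\ge2+2H\eta I\log(e/\delta)$, then with probability at least $1-\delta$,*

$$f'(x_t)\ge q/2\qquad\text{for all }t\text{ with }\eta\,\psi(u_*)\,t\le2.$$

When $u_*=0$, the conclusion covers all rounds. The theorem allows reduce-on-plateau rules and rules that know the problem.

For the uncalibrated method we can locate the decay ratio exactly.

**Theorem 4 (Uncalibrated FedAdam).** *Let $h(u)=u$.*

*(a) If $\tau_t=\tau_0\beta_2^{t/2}$, then*

$$\frac1T\sum_{t<T}E\|\nabla f(x_t)\|^2\le C\,\frac{\sqrt{T+\nu^2/\tau_0^2}}{T}\Big(1+\log\big(1+T\tau_0^2/\nu^2\big)\Big).\tag{2}$$

*This is $O(\log T/\sqrt T)$ for fixed $\tau_0$, and $O(1/\sqrt T)$ for $\tau_0=\nu/\sqrt T$.*

*(b) If $\tau_t\ge c\lambda^{t-s}\tau_s$ for all $s\le t$, with $c>0$ and $\lambda>\sqrt{\beta_2}$, then the schedule is not convergent.*

*(c) If $\tau_t=O(\lambda^t)$ with $\lambda<\sqrt{\beta_2}$, then the schedule is not convergent.*

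Part (b) includes polynomial decay and finitely many stagewise cuts. After a long constant stage, a tenfold cut lowers $\alpha_t$ about tenfold. After $\log100/\log(1/\beta_2)$ more rounds, about 460 for $\beta_2=0.99$, it is back within a factor $\sqrt2$ of its old value. This offers a possible explanation of the temporary improvement in Figure 2 of Tong et al. (2020).

The three standard calibrations have $h(0)>0$, so each admits a convergent schedule. They differ in how their cost grows as $h(0)\to0$.

**Corollary 5 ($\epsilon$-, $p$- and $s$-FedAdam).** *Let $\nu=0$, $0<\epsilon\le1$, $\beta\ge1$ and $0<p<1/2$. Put $\chi=\epsilon^{1/2-p}$ for $p$-FedAdam, and $\chi=1$ for $\epsilon$- and $s$-FedAdam.*

*(a) For each $T$, a constant schedule gives*

$$\frac1T\sum_{t<T}E\|\nabla f(x_t)\|^2\le\frac C{\sqrt{\chi T}}.$$

*(b) For $p$-FedAdam there are $q,c>0$ and $x_0$, independent of $\epsilon$, such that on $\mathcal P_q$ every predictable schedule satisfies*

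$$E|f'(x_t)|^2\ge q^2/8\qquad\text{for all }t\le c/(\eta\chi).$$

At fixed $\eta$ and a fixed small accuracy, $p$-FedAdam therefore needs $\Theta(\epsilon^{p-1/2})$ rounds in the worst case. The other two methods need a number of rounds that is bounded uniformly in $\epsilon$ and $\beta$.

For comparison, the corollaries of Tong et al. (2020) give $O(\epsilon^{-3})$, $O(\epsilon^{-3p})$ and $O(\beta^3)$ rounds, if their constants are read as independent of the calibration. For $p>1/8$, our exponent improves on $3p$. For $p<1/8$, which includes their choice $p=1/16$, part (b) shows that the exponent $3p$ cannot hold for FedAdam.

## 4 Conclusion

Whether local learning rate decay can make FedAdam converge is decided by the behavior of the calibration near zero. A nearly constant calibration removes the bias by ignoring the second-order momentum. A nearly linear one allows the bias to be removed by fast decay, possibly with restarts. Every other calibration fails.

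These are worst-case statements, and we report no experiments. The gradient floor $q/2$ is small and has not been optimized. The upper bounds depend on the dimension and do not track a speedup in $K$ or $S$. We do not claim convergence of the last iterate.

## Appendix: Theoretical Analysis Details

### A.1 Prepared Lemmas

**Lemma 6.** *The following bounds hold. Parts (a)–(c) also hold for predictable schedules.*

*(a) For $\mu\ge1$, $h(\mu u)\le\mu h(u)$ and $\psi(\mu u)\le\mu\psi(u)$.*

*(b) $\|g_t\|\le G$, $\|\nabla f\|\le G$, and $\|E_tg_t-\nabla f(x_t)\|\le LG\tau_t$.*

*(c) $\rho^kh(w_t)\le h(\rho^kw_t)\le h(w_{t+k})$, and $|e_t|\le\psi(|\Delta_t|)/\sigma\le G\psi(\tau_t)/\sigma$.*

*(d) $\sigma\tau_t\le u_t\le1$, and $\max\{w_{t+k},\rho^k\sigma\tau_t\}\le\hat w_{t,k}\le Gu_{t+k}$.*

*(e) $0\le\omega_{t,k}\le1$, $E\|e_t\|^2\le C\psi(\tau_t)^2$, and $\mathcal E_t\le C_h$.*

*Proof.* Part (a) restates the monotonicity of $\psi$ and $h$. For (b), every local iterate is within $G\tau_t$ of $x_t$, and we apply unbiasedness and smoothness. Part (c) follows from (a), $w_{t+k}\ge\rho^kw_t$ and $w_t\ge\sigma|\Delta_t|$. Part (d) follows by comparing the recursions for $v_t$ and $u_t^2$. Part (e) follows from (b)–(d) and $b<1$. ∎

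The next proof uses a predictable surrogate for the denominator and an expansion of the momentum, as in Ward et al. (2019) and Défossez et al. (2022).

**Proof of Lemma 1.** Let $z_t=m_t/h(w_t)$ and $Q=\sum_{t<T}\|e_t\|^2$. Lemma 6(c) gives $\|z_t\|\le\sum_{s\le t}b^{t-s}\|e_s\|$, so $\sum_{t<T}\|z_t\|^2\le Q/(1-b)^2$. Summing the smoothness inequality yields

$$\sum_{t<T}\langle\nabla f(x_t),z_t\rangle=(1-\beta_1)\sum_{t+k<T}\beta_1^k\Big\langle\nabla f(x_{t+k}),\frac{\Delta_t}{h(w_{t+k})}\Big\rangle\le C(1+Q).$$

By Cauchy–Schwarz, replacing $\nabla f(x_{t+k})$ by $\nabla f(x_t)$ changes the double sum by at most

$$L\eta\sum_kb^k\sum_{i<k}\sum_{t<T-k}\|e_t\|\|z_{t+i}\|\le\frac{L\eta Q}{1-b}\sum_kkb^k\le CQ.$$

Next replace $w_{t+k}$ by $\hat w_{t,k}$. By Lemma 6(c,d),

$$0\le\beta_1^k|\Delta_t|\Big(\frac1{h(w_{t+k})}-\frac1{h(\hat w_{t,k})}\Big)\le\frac{\beta_1^k|\Delta_t|}{h(\rho^kw_t)}\,\omega_{t,k}\le b^k|e_t|\,\omega_{t,k}.$$

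Therefore

$$\sum_{t+k<T}\beta_1^kE\Big\langle\nabla f(x_t),\frac{\Delta_t}{h(\hat w_{t,k})}\Big\rangle\le C(1+EQ)+\sum_{t<T}\mathcal B_t.$$

The new denominator is predictable and at least $\rho^k\sigma h(\tau_t)$. By Lemma 6(b),

$$\beta_1^kE_t\Big\langle\nabla f(x_t),\frac{\Delta_t}{h(\hat w_{t,k})}\Big\rangle\ge\beta_1^k\tau_t\sum_j\frac{(\partial_jf(x_t))^2}{h(\hat w_{t,k,j})}-\frac{LG^2}{\sigma}b^k\tau_t\psi(\tau_t).$$

The first term on the right is nonnegative for every $k$. For $k=0$ it is at least $\alpha_t\|\nabla f(x_t)\|^2/G$. Summing proves the lemma. ∎

The next lemma bounds the bias during fast decay. It needs no lower bound on $v_{t_0-1}$, so it can be used after a restart.

**Lemma 7.** *Suppose that $\tau_t=U\lambda^{t-t_0}$ for $t_0\le t<t_1$, where $\lambda=\rho/\sqrt{1-r}\le1$ and $0\le r\le(1-b)/2$. Let $y_t\ge\psi(u_t)$ be deterministic and nonincreasing on this block. Then, with sums over the block,*

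$$\sum_t\big(\tau_t\psi(\tau_t)+\mathcal B_t\big)\le C\Big(y_{t_0}+\sum_t(r+\tau_t)y_t\Big).$$

*Proof.* Lemma 6(a,d) gives $\psi(\tau_t)\le y_t/\sigma$, which handles the drift terms.

In $\sum_t\mathcal B_t$, for each $k$ at most $k$ rounds satisfy $t+k\ge t_1$. Their total contribution is at most $Cy_{t_0}\sum_kkb^k\le Cy_{t_0}$. It remains to treat $t+k<t_1$.

Fix a coordinate $j$, suppress its index, and put

$$W_t^-=\frac{\rho^2v_{t-1}}{\sigma^2\tau_t^2},\qquad W_t=\frac{v_t}{\sigma^2\tau_t^2}=W_t^-+g_t^2,\qquad\xi_t=\frac{G^2}{W_t^-+G^2}.$$

Both $W_t^-$ and $\xi_t$ are predictable, and $W_{t+1}^-=(1-r)W_t$ inside the block. With the convention $0/0=0$,

$$|e_t|=\frac{\psi(w_t)|g_t|}{\sigma\sqrt{W_t}}\le\frac{Gy_t}{\sigma}\,\frac{|g_t|}{\sqrt{W_t}}.\tag{3}$$

Let $c_k=\sum_{i=0}^k(1-r)^{-i}\ge1$. Then $\hat w_{t,k}^2=\rho^{2k}\sigma^2\tau_t^2(W_t^-+c_kG^2)$. By Lemma 6(a),

$$\omega_{t,k}\le1-\frac{\rho^kw_t}{\hat w_{t,k}}\le1-\frac{W_t}{W_t^-+c_kG^2}\le c_k\xi_t.$$

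Also $\sum_kb^kc_k\le C$, since $b/(1-r)\le2b/(1+b)<1$.

Given the past, $|g_t|/\sqrt{W_t}$ is a nondecreasing function of $|g_t|$, so the two have nonnegative conditional covariance. Since $|\partial_jf(x_t)|\le E_t|g_t|+LG\tau_t$, it follows that

$$|\partial_jf(x_t)|\,E_t\frac{|g_t|}{\sqrt{W_t}}\le E_t\frac{g_t^2}{\sqrt{W_t}}+LG\tau_t.$$

The remaining contribution of coordinate $j$ is thus at most

$$C\sum_ty_t\Big(\tau_t+E\,\frac{\xi_tg_t^2}{\sqrt{W_t}}\Big).\tag{4}$$

Let $\Phi(W)=4G\arctan(\sqrt W/G)$. This function is concave, vanishes at zero and is bounded by $2\pi G$. Its derivative is $2G^2/(\sqrt W(W+G^2))$. Since $\xi_t\le2G^2/(W_t+G^2)$,

$$\frac{\xi_tg_t^2}{\sqrt{W_t}}\le\Phi(W_t)-\Phi(W_t^-).$$

Concavity also gives $\Phi(W_{t+1}^-)\ge(1-r)\Phi(W_t)$. For every $t'$ in the block we obtain

$$\sum_{t=t_0}^{t'}\frac{\xi_tg_t^2}{\sqrt{W_t}}\le2\pi G\big(1+r(t'-t_0)\big).$$

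Summation by parts against the nonincreasing weights gives $\sum_ty_t\xi_tg_t^2/\sqrt{W_t}\le2\pi G(y_{t_0}+r\sum_ty_t)$. Substitute this into (4) and sum over $j$. ∎

We now prepare the lower bounds. The use of rare large gradients goes back to Reddi et al. (2018). The work here is to control all schedules at once.

On $\mathcal P_q$, call a round *rare* if client 1 is sampled at least once, and *common* otherwise. Let $\zeta=\inf\{t:x_t<1\}$, and define

$$A_T=\sum_{\substack{t<T\\\text{common}}}\eta_t|e_t|,\qquad V_T=\sum_{\substack{t<T\\\text{common}}}\eta_t\psi(\tau_t),\qquad R_T=\sum_{\substack{t<T\\\text{rare}}}\eta_t\psi(\tau_t).$$

**Lemma 8.** *Consider any calibration, any predictable schedule, and predictable server rates $\eta\ge\eta_0\ge\eta_1\ge\dots\ge0$.*

*(a) For $t<\zeta$ we have $q/2\le|g_t|\le1$, and $g_t=-q/2$ in common rounds.*

*(b) For every finite $T\le\zeta$,*

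$$x_T-x_0\ge(1-\beta_1)(A_T-HR_T),\qquad\sum_{t<T}\eta_t|e_t|\le A_T+HR_T.$$

*(c) With probability at least $1-\delta$, simultaneously for all $T$,*

$$R_T\le8Sq\,V_T+\eta\psi(1)\log(1/\delta).$$

*Proof.* (a) Before time $\zeta$, all local iterates lie in $[0,\infty)$, where the client gradients are $1$ and $-q/2$. In a rare round, $g_t\ge1/S-q/2\ge q/2$.

(b) Expanding the momentum gives

$$x_T-x_0=-(1-\beta_1)\sum_{t<T}\Delta_t\sum_{k<T-t}\frac{\beta_1^k\eta_{t+k}}{h(w_{t+k})}.$$

For common $t$, all contributions are nonnegative, and we keep only $k=0$. For rare $t$, Lemma 6(c) and $\eta_{t+k}\le\eta_t$ give

$$|\Delta_t|\sum_{k<T-t}\frac{\beta_1^k\eta_{t+k}}{h(w_{t+k})}\le\frac{\eta_t|e_t|}{1-b}\le H\eta_t\psi(\tau_t).$$

Both claims follow.

(c) The conditional probability of a rare round is $r=1-(1-q)^S\le Sq\le1/8$. The quantity $z=\eta_t\psi(\tau_t)/(\eta\psi(1))$ is predictable and lies in $[0,1]$. We have

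$$re^z+(1-r)e^{-8rz}\le r(1+2z)+(1-r)(1-4rz)\le1.$$

Thus $\exp\{(R_T-8rV_T)/(\eta\psi(1))\}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. ∎

### A.2 Convergence Analysis with Partial Device Participation

**Proof of Theorem 4(a).** We treat every calibration with $\psi(0+)>0$. Then $h(0)=0$, so $\nu>0$. For $\tau_t=\tau_0\rho^t$,

$$u_t^2=\tau_t^2\big(\rho^2\nu^2/\tau_0^2+\sigma^2(t+1)\big).$$

Hence $\alpha_t\ge\psi(0+)/\sqrt{T+\nu^2/\tau_0^2}$ for $t<T$.

Apply Lemma 7 with $r=0$ and $y_t=\psi(1)$. Since $\sum_t\tau_t\le1/(1-\rho)$, the drift and bias terms sum to at most $C\psi(1)$. By (3), for each coordinate,

$$\sum_{t<T}e_t^2\le C\psi(1)^2\sum_{t<T}\frac{W_t-W_t^-}{W_t}\le C\psi(1)^2\log\frac{W_{T-1}}{W_0^-}\le C\psi(1)^2\log\Big(1+\frac{TG^2\sigma^2\tau_0^2}{\rho^2\nu^2}\Big).$$

Lemma 1 now gives (2) with $C_h$ in place of $C$. For $h(u)=u$ we have $\psi=1$ on $(0,\infty)$, which gives (2) itself. ∎

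**Proof of sufficiency in Theorem 2.** If $\psi(0+)>0$, the preceding proof supplies a nonincreasing convergent schedule. In the other cases we concatenate stages, indexed by an increasing sequence of large integers $n$.

Suppose that $t'$ rounds have been scheduled. We will construct a stage whose total effective stepsize $A=\sum_{\text{stage}}\alpha_t$ can be made arbitrarily large by lengthening it. For each problem and all sufficiently large $n$, the stage will satisfy

$$\sum_{\text{stage}}\mathcal E_t\le C_h(D+\delta_nA),\qquad\delta_n\to0,\tag{5}$$

whatever schedule follows it. The number $D$ depends only on $h,\beta_2,\nu,n$ and the earlier stages. It accounts for exceptional rounds, where we use $\mathcal E_t\le C_h$.

Choose the length so that $A\ge n(1+t'+D)$. At the end $T$ of the stage, Lemma 1 gives

$$\frac{\sum_{t<T}\alpha_tE\|\nabla f(x_t)\|^2}{\sum_{t<T}\alpha_t}\le C_h(1/n+\delta_n).$$

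The total weight tends to infinity, so the schedule is convergent. It remains to construct the stages.

*Case 1: $h$ is flat.* Use flatness with $\Lambda=n^{3n}$, and split $[u/\Lambda,u]$ into $n$ intervals of ratio $n^3$. On one of them $h$ grows by a factor of at most $2^{1/n}$. So there is $U\le1/n$ with

$$h(nU)\le2^{1/n}h(U/n^2).$$

It follows that $\psi(U)\le2\psi(1)/n$ and $\psi(U/n)\le2\psi(U)/n$. Set $\tau_t=U$ throughout the stage. If each $n$ is chosen so that $1/n$ is below the previous level, the whole schedule is nonincreasing.

Let $k_n$ be the largest $k$ with $\rho^k\sigma\ge1/n$. Declare exceptional the initial rounds with $u_t>2U$ and the last $k_n$ rounds. In every other round, $\alpha_t\ge\psi(U)/2$. If $n\ge2G$, we also have $\hat w_{t,k}\le nU$ for $k\le k_n$. For such $k$, each coordinate falls under one of two cases:

- If $|g_{t,j}|\ge1/n$, then $\rho^kw_{t,j}\ge U/n^2$, so $\omega_{t,k,j}\le1-2^{-1/n}\le1/n$.
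- If $|g_{t,j}|<1/n$, then $|e_{t,j}|\le\psi(U/n)/\sigma\le2\psi(U)/(n\sigma)$.

The terms with $k>k_n$ contribute at most $Cb^{k_n}\psi(U)$ to $\mathcal B_t$. The step-length and drift terms are at most $C_h\psi(U)/n$. Thus (5) holds with $\delta_n=1/n+b^{k_n}$.

*Case 2: $\psi(0+)=0$ and $\int_0^1du/h(u)=\infty$.* Put $r=1/n$ and $\lambda=\rho/\sqrt{1-r}$, with $n$ large enough that $\lambda<1$. Continue the schedule by $\tau_t=\lambda\tau_{t-1}$, taking $\tau_{-1}=1$ in the first stage. The schedule is decreasing.

Within the stage,

$$u_t^2/\tau_t^2=(1-r)\,u_{t-1}^2/\tau_{t-1}^2+\sigma^2,$$

so this ratio tends to $\sigma^2n<n$. After finitely many exceptional rounds,

$$u_t\le\sqrt n\,\tau_t,\qquad\tau_t\le1/n,\qquad\psi(\tau_t)\le1/n.$$

For the later rounds take $y_t=\psi(\sqrt n\,\tau_t)\le\psi(1)$. Then $\alpha_t\ge y_t/\sqrt n$. For any $c>0$,

$$\log(1/\lambda)\sum_{i\ge0}\psi(c\lambda^i)\ge\int_0^c\psi(u)\frac{du}u=\infty,$$

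so $A$ can be made arbitrarily large. We also have $E\|e_t\|^2\le Cy_t/n$. Once $1/n\le(1-b)/2$, Lemma 7 bounds the total error of these rounds by $C(\psi(1)+n^{-1}\sum_ty_t)$. Thus (5) holds with $\delta_n=n^{-1/2}$.

*Case 3: $\psi(0+)=0$ and $\psi$ is flat.* Choose $\mu\ge1$ with $\psi(1/\mu)\le1/n$. Use flatness with $\Lambda=\mu\rho^{-n}$, and put $U=u/\mu$. Then

$$\psi(U)\le1/n,\qquad\psi(U)\le2\psi(\rho^nU).$$

The stage repeats the block $U,\rho U,\dots,\rho^{n-1}U$. After finitely many exceptional blocks, the envelope stays below $2U$. In each later block, $u_t^2\le(4+n)\tau_t^2\le5n\tau_t^2$, so

$$\sum_{\text{block}}\alpha_t\ge\frac{n\psi(U)}{2\sqrt{5n}}\ge\frac{\sqrt n\,\psi(U)}5.$$

Lemma 7, with $r=0$ and $y_t=2\psi(U)$, together with Lemma 6(e), gives

$$\sum_{\text{block}}\mathcal E_t\le C\big(\psi(U)+n\psi(U)^2\big)\le C\psi(U).$$

Thus (5) holds with $\delta_n=n^{-1/2}$.

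Together with the case $\psi(0+)>0$, Cases 1 and 3 prove sufficiency in (a), and Cases 1 and 2 prove it in (b). ∎

### A.3 Non-Convergence Analysis for Arbitrary Schedules

**Proof of Theorem 3.** Let $k$ be the least integer with $2^k\ge48SH$. Put

$$\ell=\tfrac12\log(1/\rho),\qquad J=\log(3/q),\qquad M=2(1+J/\ell),$$

and choose $q\in(0,1)$ so small that

$$(2\Lambda)^kMq\le1.\tag{6}$$

This is possible because $q\log(1/q)\to0$. It implies $q\le1/(8S)$ and $J\ge\max\{1,2\log\Lambda\}$.

Write $\psi_*=\psi(u_*)$ and $Y=\eta I$, and note that $Y\ge\eta\psi(1)$. Define the potential

$$\Psi(u)=\int_0^u\tilde\psi(s)\frac{ds}s,\qquad\tilde\psi=\max\{\psi-\psi_*,0\}.$$

We have $0\le\Psi\le I$ on $[0,1]$, and $0<w_t\le1$ for $t<\zeta$. Fix a finite $T\le\zeta$. Steps 1–3 hold on every sample path.

*Step 1: the potential cannot rise quickly.* We claim that for $1\le t<T$,

$$\Psi(w_t)-\Psi(w_{t-1})\le J\psi(w_t).\tag{7}$$

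Under (i), $\tilde\psi(u/\Lambda)\le\tilde\psi(u)/2$ on $(0,1]$. Splitting the integral at the points $u\Lambda^{-i}$ gives $\Psi(u)\le2\log\Lambda\cdot\psi(u)$, which proves (7).

Under (ii), Lemma 8(a) gives $w_{t-1}\ge\sigma q\tau_{t-1}/2\ge\sigma q\tau_t/2$. Since $w_t^2\le w_{t-1}^2+\sigma^2\tau_t^2$, we get $w_t\le3w_{t-1}/q$. Now (7) follows from the monotonicity of $\psi$.

*Step 2: a bound on $\sum_t\eta_t\psi(w_t)$.* Let $1\le t<T$. If $v_t\le\rho v_{t-1}$, then $w_{t-1}\ge e^\ell w_t$, and so

$$\Psi(w_{t-1})-\Psi(w_t)\ge\ell\big(\psi(w_t)-\psi_*\big).$$

Otherwise, $\sigma^2\Delta_t^2=v_t-\rho^2v_{t-1}>(1-\rho)v_t$. Since $\sigma^2=(1-\rho)(1+\rho)$, this gives $w_t\le2|\Delta_t|$, that is, $\psi(w_t)\le2|e_t|$. Using (7) in this second case, we find in both cases

$$\ell\psi(w_t)\le\Psi(w_{t-1})-\Psi(w_t)+2(J+\ell)|e_t|+\ell\psi_*.$$

Multiply by $\eta_t/\ell$ and sum. Because $\eta_t$ is nonincreasing, the potential terms sum to at most $Y/\ell$. Round 0 contributes at most $Y$. With Lemma 8(b), we obtain

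$$\sum_{t<T}\eta_t\psi(w_t)\le M(A_T+HR_T+Y)+\eta T\psi_*.\tag{8}$$

*Step 3: common rounds move far.* For $\tau,w\in(0,1]$,

$$\psi(\tau)\le2^{-k}\frac{\tau}{h(w)}+\Lambda^k\big(\psi(w)+\psi_*\big).\tag{9}$$

If $\tau\le\Lambda^k\max\{w,u_*\}$, the second term suffices by Lemma 6(a). Otherwise we may apply the hypothesis on $h$ exactly $k$ times. This gives $h(\tau)\ge2^kh(w)$, and the first term suffices.

In common rounds, $\tau_t/h(w_t)=2|e_t|/q$. Sum (9) over these rounds with weights $\eta_t$, and apply (8):

$$V_T\le\frac{2^{1-k}}qA_T+\Lambda^k\big[M(A_T+HR_T+Y)+2\eta T\psi_*\big].$$

Multiply by $2^{k-1}q\ge24SHq$ and use (6):

$$24SHq\,V_T\le2A_T+HR_T+Y+\eta T\psi_*.\tag{10}$$

*Step 4: conclusion.* On the event of Lemma 8(c), the left side of (10) is at least $3H(R_T-Y\log(1/\delta))$. Hence

$$A_T-HR_T\ge-2HY\log(e/\delta)-\eta T\psi_*/2.$$

Lemma 8(b) and the choice of $x_0$ give $x_T\ge2-\eta T\psi_*/2$ for every finite $T\le\zeta$. If $\zeta$ is finite, then $x_\zeta<1$ forces $\eta\psi_*\zeta>2$. Every $t$ with $\eta\psi_*t\le2$ therefore satisfies $t<\zeta$, and so $f'(x_t)\ge q/2$. ∎

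**Proof of necessity in Theorem 2.** If neither $h$ nor $\psi$ is flat, both doubling inequalities of Theorem 3 hold on $(0,1]$ with a common $\Lambda$. Moreover,

$$I=\int_0^1\psi(u)\frac{du}u\le2\log\Lambda\cdot\psi(1)<\infty.$$

So Theorem 3(i) applies to every schedule. If $h$ is not flat and $I<\infty$, Theorem 3(ii) applies to every nonincreasing schedule. In both cases, taking $u_*=0$ and $\delta=1/2$ gives $E|f'(x_t)|^2\ge q^2/8$ for all $t$. ∎

### A.4 Uncalibrated FedAdam away from the Critical Ratio

**Proof of Theorem 4(b).** We use $\mathcal P_q$ with $\eta_t=\eta$. Since $\psi=1$ on $(0,\infty)$, the quantities $V_T/\eta$ and $R_T/\eta$ count the common and rare rounds. Put

$$\kappa=\rho/\lambda<1,\qquad n=\Big\lceil\frac{\log(1/q)}{\log(1/\kappa)}\Big\rceil,\qquad D^2=c^{-2}\Big(\tau_0^{-2}+\frac1{1-\kappa^2}\Big).$$

The hypothesis gives $\rho^{t-s}\tau_s\le c^{-1}\kappa^{t-s}\tau_t$. If $n\le t<\zeta$ and rounds $t-n,\dots,t$ are all common, then

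$$v_t\le D^2\tau_t^2(q^2+\kappa^{2n})\le2D^2\tau_t^2q^2,$$

so $|e_t|\ge1/(3D)$. At most $n(1+R_T/\eta)$ common rounds before $T\le\zeta$ fail this condition. Therefore

$$3D(A_T-HR_T)\ge V_T-(n+3DH)R_T-n\eta.$$

Since $n=O(\log(1/q))$, we can choose $q$ with $8Sq(n+3DH)\le1$. By Lemma 8(c), with probability at least $1/2$ the right side is at least $-(n+3DH)\eta\log2-n\eta$ for every $T$. For large enough $x_0$, Lemma 8(b) then gives $\zeta=\infty$. Thus $E|f'(x_t)|^2\ge q^2/8$ for all $t$. ∎

**Proof of Theorem 4(c).** On any $\mathcal P_q$ we have $|e_t|\le\tau_t/(\nu\rho^{t+1})$, which is summable. The total distance traveled is at most $\eta(1-b)^{-1}\sum_t|e_t|$, so it is bounded by a constant independent of $x_0$. For large $x_0$, the iterates never leave $[0,\infty)$. ∎

### A.5 Round Complexity of $\epsilon$-, $p$- and $s$-FedAdam

**Proof of Corollary 5(a).** Each calibration has the form $h(u)=(s/\chi)\,h_1(u/s)$, with the following choices.

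| | $\epsilon$-FedAdam | $p$-FedAdam | $s$-FedAdam |
|---|---|---|---|
| scale $s$ | $\epsilon$ | $\sqrt\epsilon$ | $1/\beta$ |
| $h_1(u)$ | $1+u$ | $(1+u^2)^p$ | $\log(1+e^u)$ |

In each case $s,\chi\le1$, the function $h_1$ is 1-Lipschitz, $h_1(0)\ge1/2$, and $h_1(1)\le2$.

Take $\tau_t=\tau=as$ with $0<a\le1$. Since $\nu=0$, we have $u_t\le\tau$. Consequently

$$\alpha_t\ge\psi(\tau),\qquad\chi a/2\le\psi(\tau)\le2a,\qquad\omega_{t,k}\le1-\frac{h_1(0)}{h_1(Ga)}\le2Ga.$$

Thus $\mathcal E_t\le Ca\psi(\tau)$, and Lemma 1 yields

$$\frac1T\sum_{t<T}E\|\nabla f(x_t)\|^2\le C\Big(\frac1{\chi aT}+a\Big).$$

If $\chi T\ge1$, choose $a=(\chi T)^{-1/2}$. Otherwise use $\|\nabla f\|\le G$. ∎

**Proof of Corollary 5(b).** Let $\Lambda=2^{\max\{1/p,\,1/(1-2p)\}}$ and $u_*=\Lambda\sqrt\epsilon$. For $u>u_*$,

$$\frac{h(u)}{h(u/\Lambda)}\ge(\Lambda^2/2)^p\ge2,\qquad\frac{\psi(u)}{\psi(u/\Lambda)}\ge\Lambda^{1-2p}\ge2.$$

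Since $h(u)\ge u^{2p}$, we also have $I\le1/(1-2p)$ and $\psi(u_*)\le\Lambda\chi$. Apply Theorem 3(i) with $\delta=1/2$ and $x_0=2+2H\eta\log(2e)/(1-2p)$. The claim follows with $c=2/\Lambda$. ∎
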